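\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\co}{conv}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}

\begin{document}

\noindent
{\Large\bf A short proof of Davydov's theorem\\[3pt] on Gaussian convex hulls}
\vspace{15pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent centered Gaussian vectors in a real separable Banach space $(\B,|\cdot|)$, and put
$$
W_n=\co\{X_1,\ldots,X_n\},\qquad b(n)=\sqrt{2\ln n},\qquad n\ge2.
$$
The question is which sets can be the almost sure limit of $\frac1{b(n)}W_n$. Throughout, compact sets are nonempty, and their convergence is in the Hausdorff distance $d_H$.

For identically distributed vectors the limit is the concentration ellipsoid of the common law, by a theorem of Goodman \cite{Goodman}. Several related settings have been studied since:

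-- Davydov \cite{Dav} treated convex hulls of the paths of independent copies of a bounded Gaussian process.

-- Davydov and Paulauskas \cite{DP1} obtained the ellipsoid for stationary Gaussian fields under weak dependence.

-- In \cite{DP2} they obtained it for weakly dependent sequences that converge in law. They also showed that, without convergence in law, every symmetric polytope is the limit for some independent sequence.

Recently Davydov \cite{Dav26} passed from polytopes to all symmetric convex compact sets. His argument first establishes relative compactness of the normalized hulls, using two lemmas of \cite{DP1}. It then computes the limit of their support functions with the help of Goodman's theorem, and returns to sets by a third lemma of \cite{DP1}.

This note gives a proof that needs none of these steps. We keep the idea, due to \cite[Proposition 7]{DP2} and \cite{Dav26}, of repeating each of a list of one-dimensional Gaussian laws along a set of indices of positive density. We attach these laws to a dense sequence of points of the target set itself, rather than to a dense sequence of directions in $\B$. The normalized sample then forms a net in the target set, and the Hausdorff distance can be read off directly. The only probability involved is the classical Borel--Cantelli estimate for maxima of real Gaussian variables, which is included in the proof.

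\section{The main result}

\begin{teo}[Davydov \cite{Dav26}]\label{main}
For every convex compact set $V\subset\B$ with $V=-V$, there are independent centered Gaussian vectors $X_1,X_2,\ldots$ in $\B$ such that $\sup_n\E|X_n|^2<\infty$ and
$$
d_H\Big(\frac1{b(n)}W_n,\;V\Big)\to0\quad\mbox{almost surely}.
$$
\end{teo}

\noindent{\bf Proof.}
Take a sequence $v_1,v_2,\ldots$ of points of $V$ that is dense in $V$, and independent standard Gaussian variables $\xi_1,\xi_2,\ldots$\,. Let $T_j$ be the set of odd multiples of $2^{j-1}$ in $\mathbb N$. The sets $T_1,T_2,\ldots$ partition $\mathbb N$, and $T_j$ has density $2^{-j}$. Define
$$
X_k=\xi_kv_j\qquad\mbox{for }k\in T_j.
$$
These vectors are independent, centered and Gaussian, and $\E|X_k|^2\le R^2$, where $R=\max_{v\in V}|v|$.

Fix $\e\in(0,1)$. By compactness there is $m$ such that $v_1,\ldots,v_m$ is an $\e$-net of $V$. We claim that almost surely, for all large $n$,
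\begin{align}
&|\xi_k|\le(1+\e)b(n)\quad\mbox{for all }k\le n,\label{up}\\
&\mbox{each of $T_1,\ldots,T_m$ contains some $k\le n$ with }\xi_k>(1-\e)b(n).\label{low}
\end{align}
Indeed, the elementary bounds
$$
(2\pi)^{-1/2}e^{-(x+1)^2/2}\le\PP\{\xi_1>x\}\le e^{-x^2/2},\qquad x\ge0,
$$
give $\PP\{\xi_1>tb(n)\}=n^{-t^2+o(1)}$ for each fixed $t>0$. Since $(1+\e)^2>1+\e$ and $(1-\e)^2<1-\e$, we get, for $j\le m$ and large $n$,
\begin{gather*}
\PP\{|\xi_n|>(1+\e)b(n)\}\le n^{-1-\e},\\
\PP\Big\{\max_{k\in T_j,\,k\le n}\xi_k\le(1-\e)b(n)\Big\}
\le(1-n^{-1+\e})^{n/2^{j+1}}\le\exp(-n^{\e}/2^{j+1}).
\end{gather*}
Both bounds are summable in $n$. The Borel--Cantelli lemma yields \eqref{low}, and also $|\xi_k|\le(1+\e)b(k)$ for all but finitely many $k$. The latter implies \eqref{up} for large $n$, because $b(n)$ increases to infinity. This proves the claim.

Now suppose that \eqref{up} and \eqref{low} hold. As $V$ is convex and symmetric, \eqref{up} gives
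$$
\frac1{b(n)}W_n\subset(1+\e)V,
$$
so every point of $\frac1{b(n)}W_n$ is within $\e R$ of $V$. Conversely, given $v\in V$, choose $j\le m$ with $|v-v_j|\le\e$, and then $k\in T_j$ as in \eqref{low}. By \eqref{up} and \eqref{low}, the point $X_k/b(n)$ of $\frac1{b(n)}W_n$ satisfies
$$
\Big|v-\frac{X_k}{b(n)}\Big|\le|v-v_j|+\Big|1-\frac{\xi_k}{b(n)}\Big|\,|v_j|\le\e+\e R.
$$
Thus, almost surely, $d_H\big(\frac1{b(n)}W_n,V\big)\le(1+R)\e$ for all large $n$. Taking $\e=\frac12,\frac13,\ldots$ completes the proof.
\hfill$\Box$
\vspace{10pt}

\noindent{\bf Remark 1.}
In \cite{Dav26} the set $V$ is called centrally symmetric, and the center has to be the origin. Indeed, bounded second moments give bounded means, so centering the vectors does not change the limit. After centering, the sequences $\{X_k\}$ and $\{-X_k\}$ have the same law, which forces $V=-V$.
\vspace{8pt}

\noindent{\bf Remark 2.}
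The construction in \cite{Dav26} starts from a dense sequence $\{s_j\}$ in the unit sphere of $\B$ and uses the farthest point $a_js_j$ of $V$ in each direction. When $V$ has empty interior, as it always does in infinite dimension, these directions must be adapted to $V$. For example, if $V$ is a segment in the plane parallel to none of the $s_j$, all the points $a_js_j$ are zero. Choosing the $v_j$ in $V$ avoids this issue.
\vspace{8pt}

\noindent{\bf Remark 3.}
Our proof approximates each $v\in V$ by a single sample point. Moreover, \eqref{up} places all the points $X_k/b(n)$, $k\le n$, in $(1+\e)V$ as soon as $tV\subset V$ for all $t\in[-1,1]$. Hence for every compact set $V$ with this property, convex or not, the same proof gives convergence of the samples themselves, as in Goodman's theorem:
$$
\frac1{b(n)}\{X_1,\ldots,X_n\}\to V\quad\mbox{almost surely}.
$$

\begin{thebibliography}{9}

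\bibitem{Dav}
Yu. Davydov, On convex hull of Gaussian samples. \emph{Lith. Math. J.} {\bf 51} (2011), 171--179.

\bibitem{Dav26}
Yu. Davydov, A counter-example linked to Gaussian convex hulls. arXiv:2604.09092 (2026).

\bibitem{DP1}
Yu. Davydov and V. Paulauskas, On the asymptotic form of convex hulls of Gaussian random fields. \emph{Cent. Eur. J. Math.} {\bf 12} (2014), 711--720.

\bibitem{DP2}
Yu. Davydov and V. Paulauskas, More on the convergence of Gaussian convex hulls. \emph{J. Math. Sci.} {\bf 286} (2024), 684--691. Numbering as in arXiv:2005.05935.

\bibitem{Goodman}
V. Goodman, Characteristics of normal samples. \emph{Ann. Probab.} {\bf 16} (1988), 1281--1290.

\end{thebibliography}

\noindent{\bf Abstract}
\vspace{5pt}

Davydov's theorem says that every origin-symmetric convex compact subset of a separable Banach space is the almost sure limit of the normalized convex hulls of some sequence of independent centered Gaussian vectors with bounded second moments. We give a short self-contained proof based on a finite net, the one-dimensional Gaussian tail and the Borel--Cantelli lemma. It uses no support functions, no compactness criterion for sequences of sets and no earlier limit theorem for convex hulls. For the sequence constructed, the normalized samples converge to the same set.

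\end{document}
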